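# A SHARP THRESHOLD FOR THE SIZE OF THE SAMPLE SPACE OF STABLE TRACE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trace estimator evaluates $z^TAz$ for a few vectors $z$ taken from a fixed set, its sample space. We ask how small this set can be if the estimator must reach relative error $\epsilon$ on every $n\times n$ positive semi-definite matrix, with a number of samples that does not depend on $n$. Variance-based analyses need order $n^2$ vectors. We show that for fixed $\epsilon$ and large $n$ the threshold is $\frac{1+\epsilon}{2\epsilon}n$.

If the size exceeds the threshold by any fixed factor, a randomly constructed sample space serves all matrices. For $\epsilon\le 1/2$, a nonlinear average of $O(\epsilon^{-2}\ln(2/\delta))$ samples then succeeds with probability $1-\delta$. If the size falls short by any fixed factor, no bounded number of samples suffices. This lower bound holds for every sample space and every adaptive algorithm that is stable, meaning that it tolerates some fixed relative error in the quadratic forms. It also holds in exact arithmetic for arbitrary functions of i.i.d. normalized unbiased samples.

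## 1. Introduction

Many matrices are available only through a routine that evaluates $z^TAz$. The trace of such a matrix is usually estimated by averaging these quadratic forms over random vectors. Avron and Toledo [3] compared estimators of this kind by their variance, by the number of samples that guarantees relative error $\epsilon$ with probability $1-\delta$, and by the number of random bits per sample. The last quantity is the logarithm of the size of the sample space.

Their discrete estimators lie at two extremes. Hutchinson's estimator [8] draws from $2^n$ vectors and works for every positive semi-definite matrix. The unit vector estimator draws from $n$ vectors, but some matrices require $\Omega(n)$ samples. Mixing the unit vectors with random signs repairs this defect, at the price of $n$ more random bits that must be independent of $A$. How many vectors does a single sample space need in order to serve all matrices?

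We answer this question in three parts.

1. We show that $(1+\eta)\frac{1+\epsilon}{2\epsilon}n$ vectors suffice, for any fixed $\eta>0$. The vectors are generated at random, once. For $\epsilon\le1/2$ the number of samples has the same order as for the Gaussian estimator (Theorem 8).
2. We show that the constant $\frac{1+\epsilon}{2\epsilon}$ is optimal when the number of samples stays bounded as $n\to\infty$. The bound covers all stable algorithms, and all exact algorithms that use i.i.d. normalized unbiased samples (Theorem 13).
3. We show that the transition is abrupt for incoherent sample spaces (Theorem 12). With two random orthonormal bases, any fixed error above $1/3$ costs $O(\ln(2/\delta))$ samples. Any fixed error below $1/3$ costs a stable algorithm $\Omega(n/\ln^2n)$ samples.

## 2. The Unit Vector Estimator and Related Work

Throughout the paper $A$ is a real symmetric positive semi-definite matrix of order $n$. The unit vector estimator averages $M$ random diagonal entries of $nA$. Avron and Toledo prove the following bound for it.

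**Lemma 1** ([3]). *Let $A\ne0$ and $r_D(A)=n\max_iA_{ii}/\operatorname{trace}(A)$. If $M\ge\frac12\epsilon^{-2}\ln(2/\delta)r_D^2(A)$, then the unit vector estimator has relative error at most $\epsilon$ with probability at least $1-\delta$.*

The ratio $r_D(A)$ can be as large as $n$, because the whole trace can hide behind one vector of the sample space. Our results say that with $\kappa n$ well-chosen vectors only a fraction $1/\kappa$ of the trace can hide, and that no choice of vectors does better.

The smallest sample spaces previously proposed with guarantees independent of $n$ and $A$ have, to our knowledge, order $n^2$ vectors. Four-wise independent signs, as used by Alon, Matias and Szegedy [2], reproduce Hutchinson's variance with $O(n^2)$ vectors. Fitzsimons et al. [7] use $n(n+1)$ complex vectors from mutually unbiased bases. Derandomized Johnson–Lindenstrauss maps [9] and tensor sketches [10] also save random bits. Their bit counts are given up to constant factors, which determines the size of the sample space only up to a power. For matrices of rank one, sample spaces of linear size are implicit in the almost Euclidean sections of $\ell_1$ [6].

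With unrestricted vectors, $O(\epsilon^{-2}\ln(2/\delta))$ quadratic forms suffice [3, 14], and this order is optimal in high dimension [16]. Hutch++ [12] is faster, but it uses whole products $Az$ and vectors computed from $A$, so it lies outside our setting.

Several of our tools are borrowed. Lemma 9 is an uncertainty principle of the kind studied by Lyubarskii and Vershynin [11], and its proof follows their scheme. Adamczak et al. [1] prove related bounds for random unitary bases. Our averaging rule inverts a product used in betting confidence bounds [15], and is a relative of Catoni's estimator [5]. Turning a two-hypothesis lower bound into a linear certificate by duality is a known idea in statistics; see Polyanskiy and Wu [13]. Our contribution is the threshold itself, and in particular the proof that no sample space beats it.

## 3. Two Sample Spaces and a Damped Mean

This section defines the estimator. It has two ingredients: a list of vectors, and a rule for combining the sampled quadratic forms.

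**Definition 2.** A *sample space* is a list $z_1,\dots,z_N\in\mathbb R^n$, written as the columns of a matrix $Z$. It is *tight* if $ZZ^T=NI$, and *normalized* if $z_i^Tz_i=n$ for all $i$.

If $z$ is a uniformly chosen column of a tight sample space, then $\mathrm E(z^TAz)=\operatorname{trace}(A)$. We use two tight sample spaces.

**Definition 3.** A *Haar sample space* is one of the following.

(a) For $N\ge n$, $Z$ is $\sqrt N$ times the first $n$ rows of a Haar-distributed orthogonal matrix of order $N$.

(b) For $N=\kappa n$ with integer $\kappa$, $Z=\sqrt n\,[U_1\ \cdots\ U_\kappa]$, where the $U_j$ are independent Haar-distributed orthogonal matrices of order $n$.

In a small sample space a few quadratic forms can be huge, so the combining rule must limit their influence.

**Definition 4.** Let $0<\lambda<1$. The *damped mean* $\operatorname{dm}_\lambda(X_1,\dots,X_M)$ of nonnegative numbers is the solution $x>0$ of

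$$\prod_{k=1}^M\left(1-\lambda+\lambda X_k/x\right)=1,$$

or $0$ if all the $X_k$ vanish. The *damped trace estimator* with parameters $\epsilon,\lambda,\gamma$ is

$$D_M=\frac{1+\epsilon}{1+2\gamma}\operatorname{dm}_\lambda\left(z_{i_1}^TAz_{i_1},\dots,z_{i_M}^TAz_{i_M}\right),$$

where $i_1,\dots,i_M$ are independent and uniform in $\{1,\dots,N\}$.

Unless all the $X_k$ vanish, the product decreases strictly from $\infty$ to $(1-\lambda)^M$. The solution is therefore unique and can be found by bisection. The damped mean is nondecreasing in each argument and homogeneous of degree one.

## 4. Comparing the Sizes of Sample Spaces

We use the accuracy criterion of [3], and require it of all matrices. An algorithm with output $T$ is an *$(\epsilon,\delta)$-approximator* if, for every $A$,

$$\Pr\left(|T-\operatorname{trace}(A)|\le\epsilon\operatorname{trace}(A)\right)\ge1-\delta .$$

Here $0<\epsilon,\delta<1$. Our lower bounds concern two classes of algorithms.

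**Definition 5.** Let $0<\sigma\le1$. A *$\sigma$-stable algorithm* queries at most $M$ vectors of its sample space, chosen by any randomized adaptive rule, and outputs any function of what it has seen. An *admissible answer* to the query $z_i$ is any number within $\sigma z_i^TAz_i$ of $z_i^TAz_i$. The guarantee must hold for every assignment of admissible answers.

**Definition 6.** An *exact i.i.d. algorithm* draws $M$ independent vectors from a distribution $\omega$ on a normalized sample space, where $\sum_i\omega_iz_iz_i^T=I$. It outputs any function of these vectors and their exact quadratic forms.

Definition 6 is the normalized Rayleigh-quotient estimator of [3], with the average replaced by an arbitrary rule. The next lemma explains why neither the variance nor the plain average can reach the threshold.

**Lemma 7.** *(a) If $\mathrm E(zz^T)=I$ and $z$ takes $N$ values, then $\operatorname{Var}(z^TAz)\ge n^2/N-1$ for some $A$ of trace $1$.*

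*(b) If the plain average of $M\le n/3$ independent uniform samples from a normalized tight sample space is an $(\epsilon,\delta)$-approximator, then $\delta\ge1-e^{-n/(6N)}$.*

*Proof.* (a) Let $\omega_i$ be the probability of $z_i$. Since $\sum_i\omega_i\|z_i\|^2=n$, we have $\sum_i\omega_i\|z_i\|^4\ge n^2$, so some term is at least $n^2/N$. Take $A=z_iz_i^T/\|z_i\|^2$ for that $i$.

(b) Let $k=\lfloor n/(3M)\rfloor\ge n/(6M)$ and $A=\sum_{j\le k}z_jz_j^T$. With probability at least $1-e^{-Mk/N}$ one of $z_1,\dots,z_k$ is sampled. The average is then at least $n^2/M\ge3kn=3\operatorname{trace}(A)$. □

| Estimator | Size of sample space | Samples for an $(\epsilon,\delta)$-approximator |
|---|---|---|
| Hutchinson's [14] | $2^n$ | $O(\epsilon^{-2}\ln(2/\delta))$ |
| Unit vector [3] | $n$ | $\Omega(n)$ |
| Mixed unit vector [3] | $n$ for each of $2^n$ sign patterns | $O(\epsilon^{-2}\ln^2(n/\delta)\ln(2/\delta))$ |
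| [2] or [7], with median of means | $\Theta(n^2)$ | $O(\epsilon^{-2}\ln(2/\delta))$ |
| Damped | $\lceil(1+\eta)\frac{1+\epsilon}{2\epsilon}n\rceil$ | $O(\eta^{-4}\epsilon^{-2}\ln(2/\delta))$ |
| Any stable or exact i.i.d. algorithm | at most $(1-\eta)\frac{1+\epsilon}{2\epsilon}n$ | unbounded as $n\to\infty$ |

TABLE 1. Sizes of sample spaces and worst-case sample counts, for $\epsilon\le1/2$, $\delta\le1/3$ and $0<\eta<1$. The last two rows are proved in Sections 5 and 7.

The results can also be read in terms of random bits. For $\epsilon\le1/2$, Theorem 8 with $\eta=1/3$ shows that $\lceil\log_2(n/\epsilon)\rceil$ bits per sample suffice. Theorem 13 with $\kappa=1/(2\epsilon)$ shows that, in both classes of algorithms, at most one of these bits can be saved when $M$ is bounded and $n$ is large.

Avron and Toledo argued that the variance can be a poor guide to the quality of an estimator. Small sample spaces are an extreme case. For fixed $\epsilon$, the worst-case relative variance of one of our samples is $\Omega(n)$, yet the number of samples needed does not depend on $n$.

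## 5. Analysis of the Damped Estimator

We now prove that every size above the threshold is sufficient.

**Theorem 8.** *Let $0<\epsilon<1$, $0<\eta\le1$ and $N\ge(1+\eta)\frac{1+\epsilon}{2\epsilon}n$. There are $\lambda$ and $\gamma$, depending only on $\epsilon$ and $\eta$, such that a Haar sample space of size $N$ has the following property with probability at least $1-N^{-2}$. For every $\delta$, the estimator $D_M$ is an $(\epsilon,\delta)$-approximator whenever*

$$M\ge\frac{C\ln(2/\delta)}{(1-\epsilon)\,\eta^4\epsilon^2},$$

*where $C$ is an absolute constant. The guarantee is $\sigma$-stable for $\sigma\le\eta\epsilon/24$.*

The proof rests on two lemmas. The first bounds the part of the trace that a small set of vectors can carry. We write $Z_S$ for the columns of $Z$ indexed by $S$, and $\|\cdot\|$ for the Euclidean and spectral norms.

**Lemma 9.** *With probability at least $1-N^{-2}$, a Haar sample space satisfies*

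$$\|Z_S\|\le\sqrt n+6\sqrt{|S|\ln(eN/|S|)}$$

*for all nonempty $S$.*

*Proof.* Let $m_d$ be the mean norm of a standard Gaussian vector in $\mathbb R^d$, so that $m_d^2\ge d/2$. For a standard Gaussian $g\in\mathbb R^n$ and $h\ge0$, Gaussian concentration [4] gives $\mathrm E\,e^{h\|g\|}\le e^{hm_n+h^2/2}$.

Fix a unit vector $x\in\mathbb R^N$. In case (a), $Zx=\sqrt NP\xi$, where $\xi$ is uniform on the unit sphere of $\mathbb R^N$ and $P$ keeps $n$ coordinates. In case (b), $Zx=\sqrt n\sum_j\|x^{(j)}\|\xi_j$, where the $x^{(j)}$ are the blocks of $x$ and the $\xi_j$ are independent uniform unit vectors. Put $d=N$ in case (a) and $d=n$ in case (b).

Multiplying $\xi$, or each $\xi_j$, by an independent $\chi_d$ variable turns $Zx/\sqrt d$ into a standard Gaussian vector. Hence $m_dZx/\sqrt d$ is a conditional expectation of such a vector. By Jensen's inequality its norm obeys the same exponential moment bound.

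We also have $\sqrt d\,m_n/m_d\le\sqrt n$. This is trivial in case (b), and in case (a) it follows from $m_n=m_N\mathrm E\|P\xi\|\le m_N\sqrt{n/N}$. Markov's inequality now gives

$$\Pr(\|Zx\|\ge\sqrt n+s)\le e^{-s^2/4}.$$

Fix $k$ and let $\ell=k\ln(eN/k)\ge\ln(eN)$. For every $S$ of size $k$, take a $k/(2N)$-net of the unit sphere of $\mathbb R^S$ with at most $(6N/k)^k$ points. Together these nets have at most $e^{3\ell}$ points. With $s=5\sqrt\ell$, all of them satisfy $\|Zx\|\le\sqrt n+s$, except with probability $e^{-3\ell}\le N^{-3}$. Since $\|Z\|=\sqrt N$, passing from a net to its sphere adds at most $k/(2\sqrt N)\le\sqrt\ell$. A union bound over $k$ completes the proof. □

The second lemma says that the damped mean loses little beyond the mass that lies far out in the tail.

**Lemma 10.** *Let $X\ge0$ have mean $1$. Suppose that $\mathrm E(X-s)_+\le\theta+\psi(s)$ for all $s\ge0$, where $\theta\ge0$, $\psi\ge0$ and $\int_0^\infty\psi\le V$ with $V\ge1$. Let $\gamma>0$, $m=1-\theta-\gamma>0$ and $\lambda=\gamma m/(8V)$. If $M\ge16Vm^{-1}\gamma^{-2}\ln(2/\delta)$, then the damped mean of $M$ independent copies of $X$ lies in $[m,1+\gamma]$ with probability at least $1-\delta$.*

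*Proof.* If the damped mean exceeds $1+\gamma$, then the product in Definition 4 exceeds $1$ at $x=1+\gamma$. By Markov's inequality, this has probability at most

$$\left(1-\frac{\lambda\gamma}{1+\gamma}\right)^M\le e^{-M\lambda\gamma/2}\le\delta/2 .$$

If the damped mean is below $m$, then the reciprocal of the product exceeds $1$ at $x=m$. Put $r=\lambda/((1-\lambda)m)$, so that $\lambda\le r\le\gamma/(4V)$, and let $\phi(x)=rx^2/(1+rx)$. Then

$$\frac1{1-\lambda+\lambda X/m}=\frac{1+rm}{1+rX}=(1+rm)\left(1-rX+r\phi(X)\right).$$

We have $\phi(0)=\phi'(0)=0$. The function $\phi''(s)=2r/(1+rs)^3$ is at most $2r$ and has integral $1$ over $[0,\infty)$. Therefore

$$\mathrm E\,\phi(X)=\int_0^\infty\mathrm E(X-s)_+\,\phi''(s)\,ds\le\theta+2rV\le\theta+\gamma/2 .$$

Each reciprocal factor thus has mean at most $\exp(rm-r(1-\theta-\gamma/2))=e^{-r\gamma/2}$. Markov's inequality again bounds the failure probability by $e^{-M\lambda\gamma/2}\le\delta/2$. □

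*Proof (of Theorem 8).* Fix a sample space that satisfies Lemma 9. The case $A=0$ is trivial, so by homogeneity assume $\operatorname{trace}(A)=1$. Let $X=z^TAz$ for a uniformly chosen column $z$.

Given $s\ge0$, let $S=\{i:z_i^TAz_i>s\}$ and $\alpha=|S|/N$. Put $B=36(1+4/\eta)$. Using $(x+y)^2\le(1+\eta/4)x^2+(1+4/\eta)y^2$, we get

$$\begin{aligned}\mathrm E(X-s)_+&=\frac1N\operatorname{trace}(AZ_SZ_S^T)-s\alpha\ \le\ \frac{\|Z_S\|^2}{N}-s\alpha\\&\le(1+\eta/4)\frac nN+B\alpha\ln(e/\alpha)-s\alpha\\&\le(1+\eta/4)\frac nN+Be^{-s/B}.\end{aligned}\tag{5.1}$$

The last step maximizes over $\alpha$.

Let $\theta_*=2\epsilon/(1+\epsilon)\ge\epsilon$ and $\gamma=\eta\epsilon/12$. Then

$$(1+\eta/4)\,n/N\le(1-3\eta/8)\theta_*\le\theta_*-4\gamma .$$

Apply Lemma 10 with $\theta=\theta_*-4\gamma$ and $V=B^2\le(180/\eta)^2$. Here $m=1-\theta_*+3\gamma\ge(1-\epsilon)/2$, so the stated $M$ is large enough. With probability at least $1-\delta$, the damped mean of the exact values lies in $[m,1+\gamma]$.

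By monotonicity and homogeneity, relative errors of at most $\sigma\le\gamma/2$ change the damped mean by a factor in $[1-\sigma,1+\sigma]$. It therefore stays in $[1-\theta_*+2\gamma,\ 1+2\gamma]$. It follows that

$$1-\epsilon=(1+\epsilon)(1-\theta_*)\le D_M\le1+\epsilon .$$

□

*Remark 11.* On a sample space of type (b), $D_M$ is also an exact i.i.d. algorithm. For type (a), one can instead draw $\sqrt n\,z_i/\|z_i\|$ with probability $\|z_i\|^2/(nN)$. For bounded $N/n$ and large $n$, concentration on the sphere gives $\|z_i\|^2\ge n/2$ for all $i$ with high probability. The set $S$ then has probability at least $\alpha/2$, so the final bound in (5.1) holds with $Be^{-s/(2B)}$. This only doubles $V$. Thus every ratio $N/n$ above the threshold is attained in both classes of algorithms.

## 6. A Lower Bound for Incoherent Sample Spaces

When the vectors are nearly orthogonal, there is a simple pair of matrices that are hard to tell apart. This pair shows where the threshold comes from. Note that $\kappa<\frac{1+\epsilon}{2\epsilon}$ is equivalent to $\epsilon(2\kappa-1)<1$.

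**Theorem 12.** *Fix $\kappa>1$, $0<\epsilon<1/(2\kappa-1)$ and $\sigma$. Consider a normalized tight sample space of size $N=\kappa n$. Suppose that the vectors $u_i=z_i/\sqrt n$ satisfy $(u_i^Tu_j)^2\le\mu$ for $i\ne j$, where $\mu\ge1/n$. Then every $\sigma$-stable $(\epsilon,1/3)$-approximator has $M\ln(2M)\ge c/\mu$, where $c>0$ depends only on $\kappa$, $\epsilon$ and $\sigma$.*

*Proof.* Errors are relative, so we may regard the $u_i$ as the queries. Let $p=1/(100M)$, let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $p$, and set

$$A=\frac1p\sum_j\xi_ju_ju_j^T,\qquad A'=(\kappa-1)I .$$

Choose $\zeta>0$ with $(1-\epsilon)(1-\zeta)\kappa>(1+\epsilon)(\kappa-1)$. Suppose that $M\ln(2M)<c/\mu$ for a sufficiently small $c$.

Tightness gives $\sum_{j\ne i}(u_i^Tu_j)^2=\kappa-1$. Given $\xi_i=0$, the form $u_i^TAu_i$ is thus a sum of independent terms in $[0,\mu/p]$, with mean $\kappa-1$. By Chernoff's bound, its relative deviation exceeds $\sigma/2$ with probability at most

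$$2\exp\left(-\frac{\sigma^2(\kappa-1)p}{12\mu}\right)\le p .$$

So for each $i$, the number $\kappa-1$ is an admissible answer for $A$ with probability at least $1-2p$. Give this answer whenever it is admissible. By Chebyshev's inequality and $pN\ge p/\mu$, we also have $\operatorname{trace}(A)\ge(1-\zeta)N$ with probability at least $0.99$.

Run the algorithm on $A'$ with exact answers, and on $A$ with the same coins. The queries of the first run are independent of $A$, so the two runs coincide with probability at least $0.98$. The first run returns at most $(1+\epsilon)(\kappa-1)n$ with probability at least $2/3$. Hence the second run fails with probability at least $2/3-0.03$, a contradiction. □

For a Haar sample space of type (b), concentration on the sphere gives $\mu=O(\ln N/n)$ with high probability. For fixed $\kappa\ge2$, the cost of stable estimation therefore jumps from $O(1)$ to $\Omega(n/\ln^2n)$ as $\epsilon$ drops below $1/(2\kappa-1)$.

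## 7. General Lower Bound for Arbitrary Sample Spaces

A general sample space may contain strongly correlated vectors. An algorithm might use the correlations to detect the hidden part of the trace, for example by subtracting one quadratic form from another. The next theorem shows that this cannot lower the threshold.

**Theorem 13.** *Fix $0<\epsilon<1$, $1\le\kappa<\frac{1+\epsilon}{2\epsilon}$, $\sigma$ and $M$. For all sufficiently large $n$, no $\sigma$-stable algorithm and no exact i.i.d. algorithm that takes $M$ samples from a sample space of size $N\le\kappa n$ is an $(\epsilon,1/3)$-approximator.*

The proof uses three lemmas. The first says that two random matrices with similar typical quadratic forms must have comparable traces. The second turns this statement into a system of signed weights on the sample space. The third supplies vectors on which these weights fail.

Assume that an algorithm as in the theorem exists. Discard zero vectors and rescale the queries to $u_i=z_i/\|z_i\|$. For an exact i.i.d. algorithm, $\omega$ is its sampling distribution. For a stable algorithm, put $\omega_i=1/N$. Let $\rho=(1+\epsilon)/(1-\epsilon)$.

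Given $\tau>0$, let $\mathcal B=\{y\in\mathbb R^n:\|y\|^2\le\tau n\}$ and define

$$t(y)=\|y\|^2,\qquad a_i(y)=(u_i^Ty)^2\,\mathbf 1\{(u_i^Ty)^2\le\tau\},\qquad b_i(y)=\mathbf 1\{(u_i^Ty)^2>\tau\}.$$

A *weighting* is a finitely supported function $\nu:\mathcal B\to[0,\infty)$. We write $t$, $a_i$ and $b_i$ for the $\nu$-weighted sums of these functions. Primes denote the same sums for a second weighting $\nu'$.

**Lemma 14.** *For every $K\ge1$ there are $\tau,p>0$ and $n_0$, depending only on $K,\kappa,\sigma,M$, with the following property. If the algorithm exists, $n\ge n_0$, and*

$$t+t'\le Kn,\qquad\sum_i\omega_i|a_i-a_i'|\le p,\qquad\max_i(b_i+b_i')\le p,$$

*then $t\le\rho t'+4\rho n$.*

*Proof.* Let $A=\sum_y\xi_yyy^T$, where the $\xi_y$ are independent Poisson variables with means $\nu(y)$. Construct $A'$ independently from $\nu'$. The trace of $A$ has mean $t$ and variance at most $\tau nt$, and similarly for $A'$. Both traces are therefore within $n$ of their means with probability at least $1-\tau K$.

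Let $X_i=\sum_y\xi_ya_i(y)$, which has mean $a_i$ and variance at most $\tau a_i$. Define $X_i'$ similarly. For each $i$, with probability at least $1-p$, no $y$ with $b_i(y)=1$ occurs in either matrix. In that case

$$u_i^TAu_i=X_i,\qquad u_i^TA'u_i=X_i' .\tag{7.1}$$

We now construct a positive semi-definite $B$ such that the outputs of the algorithm on $A+B$ and on $A'+B$ have total variation distance at most $0.1$.

*Stable algorithms.* Let

$$B=I+\frac np\sum_i\omega_i|a_i-a_i'|u_iu_i^T,\qquad q_i=a_i+u_i^TBu_i .$$

Then $\operatorname{trace}(B)\le2n$ and $u_i^TBu_i\ge1+|a_i-a_i'|/(\kappa p)$. Taking $p\le\sigma/(4\kappa)$ gives $q_i\ge\max(1,a_i,a_i')$ and $|a_i-a_i'|\le\sigma q_i/4$.

By Chebyshev's inequality, each of $X_i$ and $X_i'$ is within $\sigma q_i/4$ of its mean, except with probability $16\tau/\sigma^2$. If both are, and (7.1) holds, then the $i$th quadratic forms of $A+B$ and $A'+B$ are within $\sigma q_i/2$ of $q_i$. So $q_i$ is admissible for both matrices. Give the answer $q_i$ whenever it is admissible, and the exact answer otherwise.

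Consider a run of the algorithm on the fixed answers $q_1,\dots,q_N$. Its queries are independent of $A$ and $A'$. With the same coins, both real runs coincide with this run, except with probability $M(p+32\tau/\sigma^2)$. This is at most $0.1$ for small $p$ and $\tau$.

*Exact i.i.d. algorithms.* Let $B=gg^T$, where $g$ is an independent standard Gaussian vector. Then $\operatorname{trace}(B)\le2n$ with probability tending to $1$.

Since $\sum_i\omega_iu_iu_i^T=I/n$, two independent samples have mean squared inner product $1/n$. The Gram matrix of the $M$ samples thus tends to the identity in probability, uniformly over sample spaces. This Gram matrix is the conditional covariance of the sampled values $u_i^Tg$. Up to $o(1)$ in total variation, the effect of $B$ is therefore to add an independent $\chi_1^2$ variable to each answer.

The $\chi^2_1$ distribution has a density. So there is $s=s(M)>0$ such that a shift by at most $s$ changes it by at most $1/(100M)$ in total variation. Also, $\sum_i\omega_i(a_i+a_i')\le(t+t')/n\le K$. For $i$ drawn from $\omega$ this gives $\mathrm E|X_i-X_i'|\le p+\sqrt{\tau K}$, and hence

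$$\Pr\left(|u_i^T(A-A')u_i|>s\right)\le p+\frac{p+\sqrt{\tau K}}s\le\frac1{100M}$$

for small $p$ and $\tau$. The total variation distance is at most $0.02+o(1)$.

*Conclusion.* In both cases we can choose $\tau$ and $n_0$ so that the three bounds on the traces of $A$, $A'$ and $B$ hold together with probability at least $0.95$. Suppose that $t>\rho t'+4\rho n$, and let $L=(1+\epsilon)(t'+3n)$. On that event,

$$(1+\epsilon)\operatorname{trace}(A'+B)\le L<(1-\epsilon)(t-n)\le(1-\epsilon)\operatorname{trace}(A+B).$$

The output exceeds $L$ with probability at least $2/3-0.05$ on $A+B$, and at most $1/3+0.05$ on $A'+B$. These probabilities differ by more than $0.1$, a contradiction. □

**Lemma 15.** *For every $\rho_1>\rho$ there are $\tau,\Lambda>0$ and $n_0$, depending only on $\rho_1,\epsilon,\kappa,\sigma,M$, with the following property. If the algorithm exists and $n\ge n_0$, then there are $c,d\in\mathbb R^N$ with $d\ge0$ and $\|c\|_1,\|d\|_1\le\Lambda n$ such that*

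$$\|y\|^2-d^Tb(y)\le c^Ta(y)\le\rho_1\|y\|^2+d^Tb(y)\qquad\text{for all }y\in\mathcal B.\tag{7.2}$$

*Proof.* Choose $K\ge8\rho$ with $(\rho+4\rho/K)/(1-4\rho/K)\le\rho_1$, and take $\tau,p,n_0$ from Lemma 14. For arbitrary weightings $\nu,\nu'$, put

$$s=\frac{t+t'}{Kn}+\frac1p\sum_i\omega_i|a_i-a_i'|+\frac1p\max_i(b_i+b_i').$$

Applying Lemma 14 to $\nu/s$ and $\nu'/s$ gives $t\le\rho t'+4\rho ns$. This inequality is trivial when $s=0$. With $\Lambda=8\rho/p$, it implies

$$0\le\rho_1t'-t+\Lambda n\sum_i\omega_i|a_i-a_i'|+\Lambda n\max_i(b_i+b_i').$$

The right-hand side is the maximum of

$$\Phi=\rho_1t'-t+c^T(a-a')+d^T(b+b')$$

over the compact convex set of pairs $(c,d)$ with $|c_i|\le\Lambda n\omega_i$, $d\ge0$ and $\|d\|_1\le\Lambda n$.

The function $\Phi$ is linear in $(\nu,\nu')$ and affine in $(c,d)$. Fix a finite subset of $\mathcal B$. The pairs $(\nu,\nu')$ of total weight $1$ supported on it form a simplex, so the minimax theorem gives one $(c,d)$ with $\Phi\ge0$ for all of them. By compactness, one $(c,d)$ works for all finite subsets. Placing unit weight at $y$, first in $\nu$ and then in $\nu'$, gives (7.2). □

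The weights $c_i$ may be negative. To handle this, we need test vectors whose *large* inner products with the $i$th sample vector account for almost exactly its squared length, for most $i$. The next lemma constructs them from the Gram matrix. It separates scales by the pigeonhole argument familiar from regularity lemmas.

**Lemma 16.** *For every $0<\zeta<1$ there is $r$, and for every such $\zeta$ and integer $m\ge1$ there is $h_*>0$, with the following property. Let $G$ be a symmetric matrix of any order $N$ with $0\preceq G\preceq I$. Then there are a symmetric $R$ with $\|R\|\le r$ and numbers $h_l=4^{-l}h_0\ge h_*$, $l=1,\dots,m$, such that $Y=GR$ satisfies*

$$\operatorname{trace}(RGR)\le(1+\zeta)N,\qquad\sum_i\Big|G_{ii}-\sum_{j:\,Y_{ij}^2>h_l}Y_{ij}^2\Big|\le\zeta N\quad(l=1,\dots,m).$$

*Proof.* Let $\beta=(\zeta/55)^2$. Write $\|X\|_N=\|X\|_F/\sqrt N$, and let $[X]_s$ be the matrix $X$ with all entries of magnitude at most $s$ set to zero. With $x_\pm=\max(\pm x,0)$, define

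$$f(x)=\frac{\sqrt{x_+}}{x_++\beta},\qquad g(x)=\min(1,x_-/\beta).$$

Then $0\le f\le r:=1/(2\sqrt\beta)$, and for all real $x$,

$$xf(x)^2\le1,\qquad x_+-2\beta\le x^2f(x)^2\le x_+,\qquad xg(x)\le\beta-x_- .\tag{7.3}$$

*Choosing a scale.* The rows of $G$ have 2-norm at most $1$. So the rows of $[G]_s$ have 1-norm at most $1/s$, and its spectrum lies in $[-1/s,1/s]$. For each $s$, fix polynomials that approximate $f$, $f^2$ and $g$ within $\beta$ on this interval. There is $L(s)\ge1$, independent of $G$ and $N$, that bounds the row 1-norms of $q([G]_s)$ and $[G]_s\,q([G]_s)$ for each of the three polynomials $q$.

Set $s_0=\beta$ and $s_{k+1}=\min(s_k,\,2^{-m}\beta^3/L(s_k)^2)$. The matrices $[G]_{s_{k+1}}-[G]_{s_k}$ have disjoint supports, and $\|G\|_N\le1$. Hence one of them, with $k\le\beta^{-4}$, has $\|\cdot\|_N$-norm at most $\beta^2$. For this $k$ put $H=[G]_{s_k}$ and $L=L(s_k)$. We obtain

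$$G=H+E+F,\qquad\|E\|_N\le\beta^2,\qquad\max_{i,j}|F_{ij}|\le2^{-m}\beta^3/L^2,\qquad\|H\|_N,\|F\|_N\le1 .$$

Take $R=f(H)$ and $h_0=\beta^4/L^2$. The number $L$ belongs to a finite list that depends only on $\zeta$ and $m$, and this gives $h_*$.

*Trace estimates.* Let $\psi$ be $f^2$ or $g$, and let $q$ be its polynomial. Since $|\psi|\le1/\beta$,

$$\frac1N\left|\operatorname{trace}(\psi(H)(G-H))\right|\le\|\psi(H)\|_N\|E\|_N+\|\psi(H)-q(H)\|_N\|F\|_N+L\max_{i,j}|F_{ij}|\le3\beta .$$

For $\psi=f^2$, this and (7.3) give $\operatorname{trace}(RGR)\le(1+3\beta)N$, which is the first claim. For $\psi=g$ they give

$$0\le\operatorname{trace}(g(H)G)\le4\beta N-\operatorname{trace}(H_-).$$

Let $P=Hf(H)$. By (7.3), the nuclear norm of $P^2-H$ is at most $2\beta N+\operatorname{trace}(H_-)\le6\beta N$. Also $|H_{ii}-G_{ii}|\le s_k\le\beta$. Therefore

$$\sum_i\Big|G_{ii}-\sum_jP_{ij}^2\Big|\le7\beta N,\qquad\|P\|_N^2\le\frac{\operatorname{trace}(H_+)}N\le1 .\tag{7.4}$$

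*The large entries of $Y$.* Let $q$ be the polynomial for $f$, and let $v=\sqrt{h_l}=2^{-l}\beta^2/L$. Split $Y=P'+E'+F'$, where

$$P'=Hq(H),\qquad E'=Eq(H)+G(R-q(H)),\qquad F'=Fq(H).$$

Then $\|P-P'\|_N\le\beta$, $\|E'\|_N\le3\beta$, and $|F'_{ij}|\le\beta v$ for all $i,j$.

If $|Y_{ij}|>v$, then $|Y_{ij}-P'_{ij}|\le|E'_{ij}|+\beta|Y_{ij}|$. Otherwise $|P'_{ij}|\le|E'_{ij}|+2v$. In both cases,

$$\left|([Y]_v-P')_{ij}\right|\le|E'_{ij}|+\beta|Y_{ij}|+\min(|P'_{ij}|,2v).$$

In each row, the squares of the last term sum to at most $2vL\le2\beta^2$. Since $\|Y\|_N\le r$, we get

$$\|[Y]_v-P\|_N\le3\beta+\beta r+\sqrt2\beta+\beta\le6\sqrt\beta .$$

By the Cauchy–Schwarz inequality, the squared row norms of $[Y]_v$ and $P$ have total absolute difference at most $6\sqrt\beta(2+6\sqrt\beta)N\le48\sqrt\beta N$. Adding (7.4) bounds the sum in the second claim by $55\sqrt\beta N=\zeta N$. □

*Proof (of Theorem 13).* We have $1-1/\rho=2\epsilon/(1+\epsilon)<1/\kappa$. Choose $\rho_1>\rho$ so that $\theta=1-1/\rho_1$ still satisfies $\theta\kappa<1$. Take $\tau,\Lambda,c,d$ from Lemma 15, and let $W=\sum_ic_iu_iu_i^T$. For $\|y\|^2\le\tau$ we have $b(y)=0$, so (7.2) shows that

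$$I\preceq W\preceq\rho_1I .$$

Now let $h>0$ and $\|y\|^2\le hn$. Apply the left inequality in (7.2) to $y\sqrt{\tau/h}$, and use $\|y\|^2\ge y^TWy/\rho_1$. The result is

$$\sum_{i:\,(u_i^Ty)^2>h}c_i(u_i^Ty)^2\le\theta\,y^TWy+\frac h\tau\sum_{i:\,(u_i^Ty)^2>h}d_i .\tag{7.5}$$

Thus large inner products carry at most about a fraction $\theta$ of $y^TWy$. We will find vectors for which they carry about $1/\kappa$.

Let $\Gamma\ge1$. The matrix $\sum_iW^{-1/2}u_iu_i^TW^{-1/2}$ has trace at most $N$, so at most $\kappa n/\Gamma$ of its eigenvalues exceed $\Gamma$. At most $\Lambda n/\Gamma$ indices have $|c_i|>\Gamma$. Let $\Pi$ project onto the orthogonal complement of the corresponding eigenvectors and the corresponding vectors $W^{-1/2}u_i$. Put

$$w_i=\Gamma^{-1/2}\,\Pi W^{-1/2}u_i,\qquad G_{ij}=w_i^Tw_j .$$

Then $\sum_iw_iw_i^T\preceq I$, so $0\preceq G\preceq I$. The $i$th row of $G$ vanishes whenever $|c_i|>\Gamma$. Moreover,

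$$\Gamma\sum_ic_iG_{ii}=\operatorname{trace}(\Pi)\ge\Big(1-\frac{\kappa+\Lambda}\Gamma\Big)n .\tag{7.6}$$

Apply Lemma 16 to $G$, with parameters $\zeta$ and $m$, and define

$$y_j=\Gamma^{-1/2}W^{-1/2}\sum_kR_{kj}w_k,\qquad j=1,\dots,N .$$

These vectors satisfy $u_i^Ty_j=Y_{ij}$, $y_j^TWy_j=(RGR)_{jj}/\Gamma$ and $\|y_j\|^2\le r^2$. If $n\ge r^2/h_*$, then (7.5) applies to every pair $(y_j,h_l)$. Sum it over $j$ and average it over $l$.

By Lemma 16, the left-hand side becomes at least $\sum_ic_iG_{ii}-\Gamma\zeta N$, because rows with $|c_i|>\Gamma$ vanish in both $G$ and $Y$. The first term on the right becomes at most $\theta(1+\zeta)N/\Gamma$.

For the last term, the thresholds are geometric, so $\sum_lh_l\mathbf 1\{Y_{ij}^2>h_l\}\le2Y_{ij}^2$. The rows of $Y$ have norm at most $r$. This term therefore becomes at most $2r^2\Lambda n/(m\tau)$.

Multiplying by $\Gamma/n$ and using (7.6), we arrive at

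$$1-\frac{\kappa+\Lambda}\Gamma-\Gamma^2\zeta\kappa\ \le\ \theta\kappa(1+\zeta)+\frac{2\Gamma r^2\Lambda}{m\tau}.$$

Choose $\Gamma$ large, then $\zeta$ small (which fixes $r$), and then $m$ large. None of these choices depends on $n$ or on the sample space. Since $\theta\kappa<1$, the inequality fails. So the algorithm cannot exist for $n\ge\max(n_0,r^2/h_*)$. □

## 8. Conclusions

For fixed $\kappa>1$ and large $n$, the limiting relative error that a bounded number of samples can achieve with $\kappa n$ vectors is $1/(2\kappa-1)$. This holds for stable algorithms and for exact i.i.d. algorithms. Two random bases approach $1/3$, three approach $1/5$, and no other sample space of the same size does better. The variance does not reveal this threshold, and the plain average cannot attain it with small failure probability.

Our sample spaces are random and dense. They are generated once and then serve every matrix, but we do not have an explicit construction that attains the threshold with a bounded number of samples.

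The lower bound for arbitrary sample spaces shows that $M$ must tend to infinity, but it gives no useful rate. We prove a nearly linear rate only for stable algorithms on incoherent sample spaces. We also leave open whether an algorithm that relies on exact arithmetic, and samples outside the pattern of Definition 6, can beat the threshold.
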